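# Speculation, explicit knowledge, and entailment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Van Ditmarsch, French, Velázquez-Quesada and Wáng showed that, over all multi-agent models with propositional awareness, the logics of speculative and explicit knowledge are equally expressive, and the logic of implicit knowledge is strictly more expressive. Their argument appeals to uniform interpolation. We give a short proof from the definitions. It rests on one fact: an agent knows a formula speculatively exactly when she explicitly knows a formula of the explicit language that entails it. Finitely many such witnesses suffice, so speculative knowledge is a finite disjunction of statements of explicit knowledge. We also deduce that the three logics become equally expressive when arbitrary finite action models are added.

## 1. INTRODUCTION

*Motivating example.* Suppose that agent $i$ is aware of $q$ only, and considers a single state possible, in which $p$ and $q$ are true. She knows $q$ explicitly. She does not know $p\vee q$ explicitly, since it mentions $p$. She does know it *speculatively*: it holds in every state that she cannot tell apart, given her awareness, from the one she considers possible. The formula $p\wedge q$, which she knows implicitly, fails this test.

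Speculative knowledge quantifies over states of arbitrary models, so it is not clear that the explicit language can define it. But the example can be explained without such a quantifier. The agent explicitly knows $q$, and $q$ entails $p\vee q$, whereas nothing she explicitly knows entails $p\wedge q$. We show that this explanation always works.

*Our results.* We reprove the main result of [11], the expressivity hierarchy
$$\mathsf L^S=\mathsf L^E<\mathsf L^\Box$$
of the logics of speculative, explicit and implicit knowledge (Propositions 22 and 23 there, Theorem 8 here). As in [11], there are finitely many agents and the class of models is unrestricted. In particular, states may have infinitely many successors and awareness sets may be infinite. The proof goes through the equivalence
$$K_i^S\varphi\ \equiv\ \bigvee_{\psi\in\Psi}K_i^E\psi ,$$
where $\Psi$ is a finite set of explicit formulas that entail $\varphi$. If the agent speculatively knows $\varphi$, the witness $\psi$ is her own description of the states she considers possible. One induction shows that this description entails $\varphi$. The complete argument occupies Sections 3 and 4 and uses no outside result. Section 5 derives the corresponding result for the dynamic logics.

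*Overview of the literature.* The models are due to Fagin and Halpern [3]. Awareness bisimulation and speculative knowledge are due to van Ditmarsch and French; see [10]. Our descriptions adapt the normal forms of Fine [5] and Moss [9]. Our model construction adapts the amalgamation used in semantic proofs of uniform interpolation, as in Visser [14] and Fang, Liu and van Ditmarsch [4]. The view of a weaker kind of belief as what follows from explicit belief is found in Levesque [7] and Lorini [8]. Section 6 compares the proofs.

## 2. LOGICS FOR AWARENESS

Fix a countable non-empty set $P$ of atoms and a finite non-empty set $N$ of agents. The definitions in this section are those of [11].

**Definition 1 (Epistemic awareness model)** *A model $M=(S,R,\mathcal A,V)$ has a non-empty domain $S$, a relation $R_i\subseteq S\times S$ and a function $\mathcal A_i:S\to\mathcal P(P)$ for each $i\in N$, and a valuation $V:P\to\mathcal P(S)$.*

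By a *state* we mean a pair $(M,s)$ with $s\in S$, and we usually write just $s$. Different states may come from different models. The set of $i$-successors of $s$ is $R_i(s)$.

**Definition 2 (Awareness bisimulation)** *An awareness bisimulation between two models is a family $(Z_Q)_{Q\subseteq P}$ of relations between their domains such that $s\,Z_Q\,s'$ implies, for every agent $i$:*

- **atoms:** *$s$ and $s'$ agree on every $p\in Q$;*
- **aware:** *$Q\cap\mathcal A_i(s)=Q\cap\mathcal A_i(s')$;*
- **forth:** *each $t\in R_i(s)$ is $Z_{Q\cap\mathcal A_i(s)}$-related to some $t'\in R_i(s')$;*
- **back:** *for each $t'\in R_i(s')$, some $t\in R_i(s)$ is $Z_{Q\cap\mathcal A_i(s)}$-related to $t'$.*

*We write $s\,\underline{\leftrightarrow}_Q\,s'$ if $s\,Z_Q\,s'$ for some such family.*

Each $\underline{\leftrightarrow}_Q$ is reflexive. Moreover, $s\,\underline{\leftrightarrow}_Q\,s'$ holds iff the four clauses hold with $\underline{\leftrightarrow}$ in place of $Z$. Indeed, the componentwise union of all awareness bisimulations is one, and it remains one when a pair satisfying the clauses is added.

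**Definition 3 (Languages and semantics)** *Formulas are built from $\top$ and atoms with $\neg,\wedge,A_i,\Box_i,K_i^E,K_i^S$. Let $v(\varphi)$ be the set of atoms occurring in $\varphi$. The modal operators are interpreted by*

$$\begin{array}{lcl}
s\models A_i\varphi&\text{iff}&v(\varphi)\subseteq\mathcal A_i(s),\\
s\models\Box_i\varphi&\text{iff}&t\models\varphi\text{ for all }t\in R_i(s),\\
s\models K_i^E\varphi&\text{iff}&s\models A_i\varphi\text{ and }s\models\Box_i\varphi,\\
s\models K_i^S\varphi&\text{iff}&u\models\varphi\text{ whenever }t\in R_i(s)\text{ and }u\,\underline{\leftrightarrow}_{\mathcal A_i(s)}\,t.
\end{array}$$

*The languages $\mathcal L^\Box$, $\mathcal L^E$, $\mathcal L^S$ of the logics $\mathsf L^\Box$, $\mathsf L^E$, $\mathsf L^S$ have the Boolean connectives, the operators $A_i$, and respectively $\Box_i$, $K_i^E$, $K_i^S$. We write $\mathcal L|Q$ for the formulas of $\mathcal L$ whose atoms lie in $Q$.*

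A formula $\psi$ *entails* $\varphi$ if every state satisfying $\psi$ satisfies $\varphi$, and $\equiv$ denotes mutual entailment. We abbreviate $A_i\varphi\wedge\neg K_i^E\neg\varphi$ by $L_i^E\varphi$. It says that $i$ is aware of $\varphi$ and that some $i$-successor satisfies $\varphi$. The *depth* of a formula of $\mathcal L^\Box$ is its maximal nesting of boxes, where formulas $A_i\varphi$ have depth $0$.

Bisimilarity, and truth of formulas of $\mathcal L^\Box$, depend only on the part of a model reachable from the given state, up to isomorphism. We may therefore copy models into a larger one without affecting either.

## 3. BISIMILARITY AND DESCRIPTIONS

We start with the easy invariance property of the explicit language (Proposition 12 of [11]), and include its proof.

**Lemma 4 (Invariance)** *If $s\,\underline{\leftrightarrow}_Q\,s'$, then $s$ and $s'$ agree on $\mathcal L^E|Q$.*

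PROOF. Use induction on the formula, for all $Q$ at once. Atoms and formulas $A_i\psi$ are covered by **atoms** and **aware**, and the Boolean cases are immediate. Consider $K_i^E\psi$. If $v(\psi)\not\subseteq\mathcal A_i(s)$, then by **aware** it is false at both states. Otherwise $i$ is aware of $\psi$ at both, and $v(\psi)\subseteq Q\cap\mathcal A_i(s)$. By **forth**, **back** and the induction hypothesis, $\psi$ holds throughout $R_i(s)$ iff it holds throughout $R_i(s')$. ∎

Next we describe a state in the explicit language. Conjunctions and disjunctions over sets are written in a fixed order without repetition. The empty ones are $\top$ and $\bot:=\neg\top$.

**Definition 5 (Description)** *For finite $Y\subseteq P$, let $\lambda_Y(t)$ be the conjunction of those formulas $p,\neg p,A_ip,\neg A_ip$, with $p\in Y$ and $i\in N$, that are true at $t$. Put*

$$\begin{aligned}
\delta^0_Y(t)&:=\top,\\
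\Delta^n_{Y,i}(t)&:=\{\,\delta^n_{Y\cap\mathcal A_i(t)}(t')\mid t'\in R_i(t)\,\},\\
\delta^{n+1}_Y(t)&:=\lambda_Y(t)\wedge\bigwedge_{i\in N}\Big(K_i^E\bigvee\Delta^n_{Y,i}(t)\ \wedge\bigwedge_{\delta\in\Delta^n_{Y,i}(t)}L_i^E\delta\Big).
\end{aligned}$$

By induction on $n$, for each $Y$ there are only finitely many formulas $\delta^n_Y(t)$ as $t$ ranges over all states. So the sets $\Delta^n_{Y,i}(t)$ are finite and the definition makes sense. The same induction shows that $\delta_Y^n(t)$ belongs to $\mathcal L^E|Y$ and is true at $t$, because the members of $\Delta^n_{Y,i}(t)$ use only atoms in $\mathcal A_i(t)$. In particular,

$$t\models K_i^E\bigvee\Delta^n_{Y,i}(t).\tag{1}$$

The following lemma is the only construction in the proof.

**Lemma 6 (Amalgamation)** *Let $X\subseteq P$ be finite and $Q\subseteq P$ arbitrary. If $w\models\delta^n_{X\cap Q}(t)$, then some state $u\,\underline{\leftrightarrow}_Q\,t$ agrees with $w$ on all formulas of $\mathcal L^\Box|X$ of depth less than $n$.*

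PROOF. Use induction on $n$, for all $Q$, $t$ and $w$. For $n=0$ take $u=t$.

Suppose $w\models\delta^{n+1}_{X\cap Q}(t)$, and put $Q_i:=Q\cap\mathcal A_i(t)$. Call $(t',w')\in R_i(t)\times R_i(w)$ an *$i$-pair* if $w'\models\delta^n_{X\cap Q_i}(t')$. By the $K_i^E$ conjunct of the description, every $w'\in R_i(w)$ occurs in an $i$-pair. By the $L_i^E$ conjuncts, so does every $t'\in R_i(t)$.

For each $i$-pair, the induction hypothesis gives a state $u_i(t',w')\,\underline{\leftrightarrow}_{Q_i}\,t'$ that agrees with $w'$ on $\mathcal L^\Box|X$ below depth $n$. Take the disjoint union of the models of these states, and add a new state $u$ whose $i$-successors are the states $u_i(t',w')$. At $u$, copy the truth value of each atom $p$, and each agent's awareness of $p$, from $w$ if $p\in X$ and from $t$ if $p\notin X$.

*Comparison with $t$.* Since $w\models\lambda_{X\cap Q}(t)$, the states $u$ and $t$ satisfy **atoms** and **aware** for $Q$. Each $i$-successor of $u$ is $Q_i$-bisimilar to its $t'$, and every $t'\in R_i(t)$ occurs. This gives **forth** and **back**, so $u\,\underline{\leftrightarrow}_Q\,t$.

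*Comparison with $w$.* By construction, $u$ and $w$ agree on atoms in $X$ and on all $A_i\psi$ with $v(\psi)\subseteq X$. Let $\psi\in\mathcal L^\Box|X$ have depth less than $n$. Each $i$-successor of $u$ agrees on $\psi$ with its $w'$, and every $w'\in R_i(w)$ occurs. So $u$ and $w$ agree on $\Box_i\psi$. Every formula of $\mathcal L^\Box|X$ of depth less than $n+1$ is a Boolean combination of formulas of these three kinds. ∎

**Example 1** *Take one agent, $X=\{p\}$, $Q=\emptyset$ and $n=2$. Let $t$ have one successor, and let $w$ have two that differ on $p$, all three being dead ends. Then $w\models\delta^2_\emptyset(t)$. No change of valuation makes $\neg\Box_ip\wedge\neg\Box_i\neg p$ true at $t$. The construction makes it true at $u$, because the successor of $t$ occurs in two pairs and is thereby duplicated.*

## 4. EXPRESSIVITY

**Proposition 7 (Speculative knowledge as entailment)** *Let $\varphi\in\mathcal L^\Box$. There is a finite set $\Psi\subseteq\mathcal L^E|v(\varphi)$ of formulas entailing $\varphi$ such that, for every state $s$ and agent $i$, the following are equivalent:*

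*(a) $s\models K_i^S\varphi$;*

*(b) $s\models K_i^E\psi$ for some $\psi\in\Psi$;*

*(c) $s\models K_i^E\psi$ for some $\psi\in\mathcal L^E$ that entails $\varphi$.*

*In particular, $K_i^S\varphi\equiv\bigvee_{\psi\in\Psi}K_i^E\psi$.*

PROOF. Let $X:=v(\varphi)$ and let $n$ exceed the depth of $\varphi$. There are finitely many disjunctions of descriptions $\delta_Y^n(t)$ with $Y\subseteq X$. Let $\Psi$ consist of those that entail $\varphi$.

(a) ⇒ (b). Put $Q:=\mathcal A_i(s)$ and $\psi:=\bigvee\Delta^n_{X,i}(s)$. By (1), $s\models K_i^E\psi$, so it remains to show that $\psi$ entails $\varphi$. If $w\models\psi$, then $w\models\delta^n_{X\cap Q}(t)$ for some $t\in R_i(s)$. Lemma 6 gives $u\,\underline{\leftrightarrow}_Q\,t$ agreeing with $w$ on $\varphi$. By (a), $u\models\varphi$. Hence $w\models\varphi$.

(b) ⇒ (c) is trivial.

(c) ⇒ (a). Let $t\in R_i(s)$ and $u\,\underline{\leftrightarrow}_{\mathcal A_i(s)}\,t$. Since $t\models\psi$ and $v(\psi)\subseteq\mathcal A_i(s)$, Lemma 4 gives $u\models\psi$. Hence $u\models\varphi$. ∎

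In [11], logics are compared by the pairs of states they distinguish. We state the inclusions in the stronger form of translations.

**Theorem 8 ($\mathsf L^S=\mathsf L^E<\mathsf L^\Box$)** *Over the class of all epistemic awareness models:*

1. *every formula of $\mathcal L^E$ has an equivalent in $\mathcal L^\Box$;*
2. *every formula of $\mathcal L^S$ has an equivalent in $\mathcal L^E$;*
3. *every formula of $\mathcal L^E$ has an equivalent in $\mathcal L^S$;*
4. *some two states are distinguished by $\mathcal L^\Box$, but by neither $\mathcal L^E$ nor $\mathcal L^S$.*

*The equivalents in 1–3 can be chosen without new atoms.*

PROOF. Items 1–3 are proved by induction on formulas. The Boolean connectives, $\Box_i$ and $K_i^S$ respect equivalence. A formula $A_i\varphi$ is equivalent to $\alpha_i(\varphi):=\bigwedge_{p\in v(\varphi)}A_ip$, which lies in all three languages. So only the knowledge operators need attention, and none of the steps below introduces an atom.

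1. Use $K_i^E\varphi\equiv\alpha_i(\varphi)\wedge\Box_i\varphi$.

2. In $K_i^S\varphi$, the induction hypothesis and item 1 let us replace $\varphi$ by an equivalent in $\mathcal L^\Box$. Now apply Proposition 7.

3. For $\varphi\in\mathcal L^E$ we have $K_i^E\varphi\equiv\alpha_i(\varphi)\wedge K_i^S\varphi$. The left side entails the right by Lemma 4, and the converse follows from reflexivity of bisimilarity.

4. Let $M$ and $M'$ have domain $\{s,t\}$, universal relations and empty awareness sets. Let $p$ be true at $s$ in both, and at $t$ only in $M$. All other atoms are false. Take $Z_\emptyset$ to be universal and $Z_Q=\{(s,s)\}$ for $Q\ne\emptyset$. This is an awareness bisimulation, so $(M,s)\,\underline{\leftrightarrow}_P\,(M',s)$. By Lemma 4 and item 2, these states agree on $\mathcal L^E$ and $\mathcal L^S$. They disagree on $\Box_ip$. ∎

As no atoms are introduced, two states agree on $\mathcal L^S|Q$ iff they agree on $\mathcal L^E|Q$. Invariance of $\mathcal L^S$ under awareness bisimulation is thus a consequence of the theorem.

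The translations are computable. To obtain a suitable $\Psi$, list all disjunctions of formulas having the syntactic shape of the relevant descriptions, and keep those that entail $\varphi$. By item 1, each test is a validity problem in the decidable multi-agent logic $K$, with the formulas $A_ip$ treated as further atoms.

## 5. DYNAMICS

Proposition 7 allows any formula of $\mathcal L^\Box$ under $K_i^S$, whether or not it is invariant under awareness bisimulation. This is what the dynamic languages of [11] require.

**Definition 9 (Action models)** *An action model $\mathsf M$ has a finite set of actions with relations $\mathsf R_i$. Each action $e$ has a precondition $\mathsf{pre}(e)$, postconditions $\mathsf{post}(e,p)$ that equal $p$ for all but finitely many $p$, and disjoint finite sets of atoms $\mathsf A_i^+(e)$ and $\mathsf A_i^-(e)$.*

*The states of $M\otimes\mathsf M$ are the pairs $(s,e)$ with $s\models\mathsf{pre}(e)$. Two pairs are $i$-related if both coordinates are. An atom $p$ holds at $(s,e)$ iff $s\models\mathsf{post}(e,p)$, and*
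$$\mathcal A_i(s,e)=(\mathcal A_i(s)\cup\mathsf A_i^+(e))\setminus\mathsf A_i^-(e).$$

*The languages $\mathcal L^{\Box\otimes},\mathcal L^{E\otimes},\mathcal L^{S\otimes}$ add formulas $[\mathsf M,e]\varphi$, whose pre- and postconditions are previously constructed formulas of the same language. We put $s\models[\mathsf M,e]\varphi$ iff $s\models\mathsf{pre}(e)$ implies $(s,e)\models\varphi$.*

The function $v$ is extended to these formulas in [11, Definition 35]. We use only that its values are finite.

**Theorem 10 (Dynamic expressivity)** *Over all models, and with all action models of Definition 9, each of $\mathcal L^{\Box\otimes}$, $\mathcal L^{E\otimes}$, $\mathcal L^{S\otimes}$ can be translated into $\mathcal L^\Box$, and conversely.*

PROOF. *Into $\mathcal L^\Box$.* Use induction on formulas. The operators $A_i$ and $K_i^E$ are treated as in Theorem 8, and $K_i^S$ by Proposition 7 followed by Theorem 8(1).

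For $[\mathsf M,e]\varphi$ we use the standard reduction [1, 11]. By the induction hypothesis we may assume that $\varphi$ and all pre- and postconditions are in $\mathcal L^\Box$, with $A_i$ applied only to atoms. Define $\varphi^e$ to commute with the Boolean connectives, and put
$$p^e:=\mathsf{post}(e,p),\qquad(\Box_i\psi)^e:=\bigwedge_{f\in\mathsf R_i(e)}\Box_i(\mathsf{pre}(f)\to\psi^f).$$
Let $(A_ip)^e$ be $\top$ if $p\in\mathsf A_i^+(e)$, $\bot$ if $p\in\mathsf A_i^-(e)$, and $A_ip$ otherwise. These clauses restate the definition of $M\otimes\mathsf M$. So, by induction on $\varphi$, a state $(s,e)$ satisfies $\varphi$ iff $s\models\varphi^e$. Hence $[\mathsf M,e]\varphi\equiv\mathsf{pre}(e)\to\varphi^e$.

*From $\mathcal L^\Box$.* Given $\chi$, let $\mathsf M_\chi$ have two actions $e,f$ with preconditions $\top$ and $\neg\chi$. Let $\mathsf R_i=\{(e,f)\}$ for all $i$, and let the actions change neither atoms nor awareness. Then $(s,e)$ has no $i$-successor iff $s\models\Box_i\chi$. Both $K_i^E\bot$ and $K_i^S\bot$ say that there is no $i$-successor. Therefore
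$$\Box_i\chi\ \equiv\ [\mathsf M_\chi,e]K_i^E\bot\ \equiv\ [\mathsf M_\chi,e]K_i^S\bot .$$
Together with $A_i\varphi\equiv\alpha_i(\varphi)$, this translates $\mathcal L^\Box$ inductively into $\mathcal L^{E\otimes}$ and $\mathcal L^{S\otimes}$. Finally, $\mathcal L^\Box\subseteq\mathcal L^{\Box\otimes}$. ∎

## 6. RELATED WORKS

The proof of Proposition 23 in [11] invokes uniform interpolation for $K$ [6, 14]. Relative to the agent's awareness set $Q$, it translates $K_i^S\varphi$ as the strongest consequence over $Q$ of $K_i^E\varphi'$, where $\varphi'$ translates $\varphi$. Read literally, this needs repair. For $\varphi=p$ and $Q=\emptyset$ it yields $\top$, although $K_i^Sp$ is then false whenever there is an $i$-successor. To complete that route, one must take the dual interpolant inside the operator, relate interpolants for $K$ to quantification over *awareness* bisimilar states, and combine the translations for the different awareness sets.

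Proposition 7 needs none of these steps. The awareness test built into $K_i^E$ selects the usable witnesses, so one disjunction serves all awareness sets. Nor is a proof of uniform interpolation reproduced here in full. The proof in [4] combines a normal form theorem, an operation deleting literals, and a model construction. The proof in [14] combines the theory of bounded bisimulations with amalgamation. We keep only the construction, and we need no theorem saying that descriptions characterize anything or generate all formulas.

That construction is not our idea. Lemma 6 is an awareness version of the one in [4], which also appears, for distributed knowledge, in [15, Lemma 4.1]. The related bisimulation products are surveyed in [2]. Our contribution is the characterization in Proposition 7, which we have not seen stated, and the direct route to the theorem that it provides.

The journal version [12] also establishes the hierarchy, and further treats models with equivalence relations and awareness introspection. Other static and dynamic awareness languages are compared in [13]. We know these two articles only through their abstracts, so the comparison above does not extend to their proofs.

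We do not reprove the axiomatization of $\mathsf L^S$ in [11], which needs correction as printed. The formula
$$\theta:=(\neg A_ip\wedge K_i^Sp)\to K_i^S\bot$$
is valid by Proposition 7, since a formula without $p$ that entails $p$ is unsatisfiable. With its printed side condition $p\notin v(\varphi)$, the substitution axiom **KS** of [11] is a tautology. All theorems of the system then remain valid when $K_i^S$ is read as $\Box_i$, but $\theta$ does not, so the system is incomplete. Without the side condition, **KS** is unsound: its instance substituting $p\vee\neg p$ for $p$ in $\theta$ fails at a single reflexive state with empty awareness.

## 7. CONCLUSIONS AND FURTHER WORK

Over unrestricted models, an agent's speculative knowledge consists of the consequences of what she explicitly knows in $\mathcal L^E$. The expressivity hierarchy follows from this, and so does its collapse under action models.

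Two matters lie outside our proof. The amalgamated model need not be reflexive, transitive or euclidean, so we claim nothing for a semantics in which speculation ranges only over such models. Also, the number of descriptions grows as a tower of exponentials in the depth. It would be useful to know how small the witness set $\Psi$ and its members can be made.

## REFERENCES

[1] A. Baltag, L. S. Moss, and S. Solecki. The logic of public announcements, common knowledge, and private suspicions. In *Proc. TARK*, pages 43–56, 1998.

[2] N. Bezhanishvili, B. ten Cate, and R. Iemhoff. Six proofs of interpolation for the modal logic K. arXiv:2510.16398, 2025.

[3] R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. *Artificial Intelligence*, 34(1):39–76, 1988.

[4] L. Fang, Y. Liu, and H. van Ditmarsch. Forgetting in multi-agent modal logics. *Artificial Intelligence*, 266:51–80, 2019.

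[5] K. Fine. Normal forms in modal logic. *Notre Dame Journal of Formal Logic*, 16(2):229–237, 1975.

[6] S. Ghilardi. An algebraic theory of normal forms. *Annals of Pure and Applied Logic*, 71:189–245, 1995.

[7] H. J. Levesque. A logic of implicit and explicit belief. In *Proc. AAAI*, pages 198–202, 1984.

[8] E. Lorini. Rethinking epistemic logic with belief bases. *Artificial Intelligence*, 282, 2020.

[9] L. S. Moss. Finite models constructed from canonical formulas. *Journal of Philosophical Logic*, 36:605–640, 2007.

[10] H. van Ditmarsch and T. French. Semantics for knowledge and change of awareness. *Journal of Logic, Language and Information*, 23(2):169–195, 2014.

[11] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada, and Y. N. Wáng. Knowledge, awareness, and bisimulation. In *Proc. TARK*, 2013. arXiv:1310.6410.

[12] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada, and Y. N. Wáng. Implicit, explicit and speculative knowledge. *Artificial Intelligence*, 256:35–67, 2018.

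[13] F. R. Velázquez-Quesada. Bisimulation characterization and expressivity hierarchy of languages for epistemic awareness models. *Journal of Logic and Computation*, 28(8):1805–1832, 2018.

[14] A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, pages 139–164. Springer, 1996.

[15] K. Wang and L. Fang. Uniform interpolation in distributed knowledge modal logics. arXiv:2603.28036, 2026.
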